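# Boosting with Abstention: Simpler Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Rademacher complexity bound of Cortes, DeSalvo and Mohri for ensembles of predictors and abstention functions. The proof rests on an elementary inequality about a single sample point, and the only result it quotes is McDiarmid's inequality. It needs no ghost sample, no appeal to Talagrand's contraction lemma, and no bound on the complexity of a maximum. It recovers the original constants under weaker assumptions, and it improves the margin bound for the exponential loss. We also derive their calibration theorem, in both directions, from one application of the arithmetic-geometric mean inequality.

## 1 Introduction

In classification with abstention, a learner may decline to label a point and pay a known cost instead. This models systems that can pass a difficult case to a person or to a more expensive classifier. Cortes, DeSalvo and Mohri [1] designed a boosting algorithm for this scenario that learns the predictor and the abstention function together. Their algorithm is derived from a learning bound for ensembles [1, Theorem 2], which we take to be their main theorem. Its parameters are set by a calibration theorem [1, Theorem 1].

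The known route to the learning bound passes through several function classes. Symmetrization with a ghost sample first reduces the problem to the Rademacher complexity of a loss class. The loss is a maximum of two terms, and separating them takes one application of the contraction lemma. Two further applications remove the surrogate functions. The calibration theorem is proved in [1] by two successive differentiations, followed by a substitution and a case analysis. Appendix A discusses these arguments and the earlier ideas on which ours draw.

In this paper, we prove both theorems at full strength by more direct means. For the learning bound, we never form the Rademacher complexity of a loss class. We replace each centered loss term directly by a randomly signed *linear* function of the two hypotheses. One lemma justifies the replacement, and its proof is about as long as that of the contraction lemma alone. For calibration, we observe that the conditional surrogate risk is a weighted sum of three terms whose weighted geometric mean is constant.

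Section 2 recalls the model and the two classical inequalities that we use. Section 3 states the results and relates them to those of [1]. Complete proofs are in Appendices B and C.

## 2 Preliminaries

We begin with the setting of [1] and then fix our tools.

### 2.1 Abstention model

Let $\mathcal D$ be a distribution over $\mathcal Z=\mathcal X\times\{-1,+1\}$, and let $S=(z_1,\dots,z_m)$ be an i.i.d. sample from it, with $z_i=(x_i,y_i)$. We write $\mathbb E_{z\sim S}$ for the sample average. A pair $(h,r)$ of real-valued functions on $\mathcal X$ abstains at $x$ if $r(x)\le0$, and otherwise predicts the sign of $h(x)$. For a cost $c\in(0,1]$, its loss at $z=(x,y)$ and its risk are
$$
L(h,r,z)=1_{yh(x)\le0}\,1_{r(x)>0}+c\,1_{r(x)\le0},\qquad R(h,r)=\mathbb E_{z\sim\mathcal D}[L(h,r,z)].
$$
The costs of interest in [1] satisfy $c\le\frac12$. With $\eta(x)=\mathbb P[y=+1\mid x]$, the Bayes solution is
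$$
h^*=\eta-\tfrac12,\qquad r^*=|h^*|-(\tfrac12-c)=c-\min(\eta,1-\eta).
$$

### 2.2 Tools

Throughout, $\sigma,\tau,\sigma_i,\tau_i$ denote independent uniform signs, independent of the data. The Rademacher complexity of a nonempty family $\mathcal G$ of real-valued functions on $\mathcal X$ is
$$
\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(x_i).
$$
As usual, the functions and suprema that we integrate are assumed measurable. We use two classical facts.

*McDiarmid's inequality* [9]. Suppose that changing one point of $S$ changes $\Psi(S)$ by at most $1/m$. Then, for any $\delta\in(0,1)$, we have $\Psi(S)\le\mathbb E[\Psi]+\sqrt{\log(1/\delta)/(2m)}$ with probability at least $1-\delta$.

*Weighted AM-GM inequality.* For $A,B,C,w>0$,
$$
A+B+wC\ge(2+w)\,(ABC^w)^{1/(2+w)},\tag{1}
$$
with equality if and only if $A=B=C$.

## 3 Theoretical analysis

We first recall the surrogate losses and state the calibration theorem. We then turn to the learning bound.

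### 3.1 Surrogate losses

Fix $a,b>0$ and non-decreasing functions $\Phi_1,\Phi_2\colon\mathbb R\to\mathbb R$ with $\Phi_j(t)\ge1_{t\ge0}$ for all $t$. The two surrogates of [1] are
$$
\begin{aligned}
L_{\rm MB}(h,r,z)&=\max\Big(\Phi_1\big(a[r(x)-yh(x)]\big),\ c\,\Phi_2\big(-b\,r(x)\big)\Big),\\
L_{\rm SB}(h,r,z)&=\Phi_1\big(a[r(x)-yh(x)]\big)+c\,\Phi_2\big(-b\,r(x)\big).
\end{aligned}
$$

**Theorem 1** (Calibration). *Let $\Phi_1=\Phi_2=\exp$, $c\in(0,\frac12]$ and $\theta=cb/(2a)$. Over all measurable pairs, $\mathbb E[L_{\rm SB}]$ is minimized by*
$$
h_L^*=\frac1{2a}\log\frac{\eta}{1-\eta},\qquad r_L^*=\frac1{2(a+b)}\log\frac{\theta^2}{\eta(1-\eta)}.\tag{2}
$$
*The equalities $\operatorname{sign}(h_L^*)=\operatorname{sign}(h^*)$ and $\operatorname{sign}(r_L^*)=\operatorname{sign}(r^*)$ hold for every distribution if and only if $b/a=2\sqrt{(1-c)/c}$.*

This is Theorem 1 of [1]. Where $\eta\in\{0,1\}$, the values in (2) are infinite and the minimum is reached as a limit. Appendix C contains the proof, including this case.

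### 3.2 Learning guarantees for ensembles

Let $\mathcal H$ and $\mathcal R$ be nonempty families of real-valued functions on $\mathcal X$. The ensemble family $\mathcal F$ is the set of finite convex combinations $(\mathbf h,\mathbf r)=\sum_t\alpha_t(h_t,r_t)$ of pairs in $\mathcal H\times\mathcal R$.

**Theorem 2** (Learning bound). *Suppose that $\min(\Phi_j,1)$ is $\lambda_j$-Lipschitz, with $\lambda_j>0$, for $j=1,2$. Set $K_1=2a\lambda_1$ and $K_2=2cb\lambda_2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\mathbf h,\mathbf r)\in\mathcal F$ satisfies*
$$
R(\mathbf h,\mathbf r)\le\mathbb E_{z\sim S}[L_{\rm MB}(\mathbf h,\mathbf r,z)]+K_1\mathfrak R_m(\mathcal H)+(K_1+K_2)\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}.\tag{3}
$$

We prove this in Appendix B. To see that it contains Theorem 2 of [1], recall the additional assumptions made there. Both $\Phi_j$ are strictly increasing, convex and differentiable, and the points $t_1=\Phi_1^{-1}(1)$ and $t_2=\Phi_2^{-1}(1/c)$ exist. If $\Phi_j(t)<1$, then $t<t_j$, and so $0<\Phi_j'(t)\le\Phi_j'(t_j)$. We may therefore take $\lambda_j=\Phi_j'(t_j)$, which gives
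$$
K_1=2a\,\Phi_1'\big(\Phi_1^{-1}(1)\big),\qquad K_2=2cb\,\Phi_2'\big(\Phi_2^{-1}(1/c)\big).
$$
These are exactly the constants $C_{\Phi_1}$ and $C_{\Phi_2}$ of [1].

For the exponential function we can do better, since $\min(e^t,1)$ is $1$-Lipschitz. Define the margin loss $L^\rho_{\rm MB}(\mathbf h,\mathbf r,z)=L_{\rm MB}(\mathbf h/\rho,\mathbf r/\rho,z)$. Applying Theorem 2 with $\lambda_1=\lambda_2=1$ and parameters $(a/\rho,b/\rho)$ gives the following.

**Corollary 3.** *Let $\Phi_1=\Phi_2=\exp$, $\rho>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $(\mathbf h,\mathbf r)\in\mathcal F$ satisfies*
$$
R(\mathbf h,\mathbf r)\le\mathbb E_{z\sim S}[L^\rho_{\rm MB}(\mathbf h,\mathbf r,z)]+\frac{2a}\rho\mathfrak R_m(\mathcal H)+\frac{2(a+cb)}\rho\mathfrak R_m(\mathcal R)+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Corollary 3 of [1] has $a+b$ in place of $a+cb$. For calibrated parameters, $b$ grows like $2a/\sqrt c$ as $c\to0$, whereas $cb=2a\sqrt{c(1-c)}\le a$. The coefficient of $\mathfrak R_m(\mathcal R)$ is thus at most $4a/\rho$ for every cost. Since $L_{\rm MB}\le L_{\rm SB}$, both bounds also hold for $L_{\rm SB}$.

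## 4 Conclusion

The learning bound for boosting with abstention follows from McDiarmid's inequality and a replacement inequality for one sample point. This argument requires neither convexity nor differentiability of the surrogates, and it gives a margin bound whose constants stay bounded for small costs. The calibration condition follows from the equality case of the AM-GM inequality. We have not revisited the algorithmic results of [1] on coordinate descent and abstention stumps.

## A Extended related work

The model with a separate abstention function was introduced in [2]. That paper gives a bound for binary-valued classes and the empirical abstention loss, in which the coefficient of $\mathfrak R_m(\mathcal R)$ is also bounded for small $c$.

The proof of the ensemble bound in [1, Appendix C] quotes the Rademacher generalization bound [6] and Talagrand's contraction lemma [7]. To reach its inequality (10), it bounds a maximum pointwise by a sum. Pointwise domination alone does not compare Rademacher complexities: every $[0,1]$-valued class lies below the constant $1$, whose complexity is zero. The inequality is nevertheless correct, by the standard lemma on maxima of function classes [11], which is another application of contraction. Maurer's vector contraction inequality [8] would merge the three contractions. As stated, however, it costs a factor $\sqrt2$, and it still comes after a separate symmetrization.

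The completed argument of [1] is the simplest earlier proof with the original constants that we know. It compares with ours as follows.

| Step | Completed proof of [1] | Appendix B |
|---|---|---|
| Concentration | McDiarmid's inequality | McDiarmid's inequality |
| From losses to linear terms | Ghost-sample symmetrization, the lemma on maxima, and the contraction lemma (three uses in all) | Lemma 4, proved in full |
| From ensembles to base classes | Linearity | Linearity |

Several of our ingredients are borrowed. Clipping the loss, concentrating the supremum and removing the convex hull by linearity follow [6, 1]. Comparing two hypotheses at one coordinate is the idea of Meir and Zhang's proof of contraction [10]. Giving each component its own sign is taken from Maurer [8, Lemma 7], which is the closest precedent for Lemma 4. Suprema that mix signed and unsigned terms appear in sequential symmetrization [14, 13]. Khribch and Chérief-Abdellatif [5] avoid symmetrization in a different problem, that of sums with centered coefficients obeying a tail bound. Our contribution is the observation that the two-hypothesis comparison already controls the centered loss, so that a single step performs the whole reduction.

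For calibration, Ni et al. [12] recover the condition on $b/a$ from a general criterion on the derivative of the conditional risk at $r=0$. Applying it requires that criterion and the optimal predictor. Our argument produces both optimal functions, their global optimality and their uniqueness at once. Minimizing a sum by the AM-GM inequality is the basic device of geometric programming [3], and the half log-odds formula for the predictor is familiar from AdaBoost [4].

## B Theoretical guarantees

This appendix proves the replacement inequality and deduces Theorem 2 from it.

**Lemma 4.** *Let $\mathcal F$ be a nonempty set. For each $f\in\mathcal F$, let $\ell_f\colon\mathcal Z\to[0,1]$ and $u_f,v_f\colon\mathcal Z\to\mathbb R$ be functions such that, pointwise and for all $f,g\in\mathcal F$,*
$$
\ell_f-\ell_g\le\tfrac12\max\big(|u_f-u_g|,\ |v_f-v_g|\big).\tag{4}
$$
*Then, for every $G\colon\mathcal F\to\mathbb R$ and for $z\sim\mathcal D$,*
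$$
\mathbb E_z\sup_f\big[G(f)+\mathbb E[\ell_f]-\ell_f(z)\big]\le\mathbb E_z\,\mathbb E_{\sigma,\tau}\sup_f\big[G(f)+\sigma u_f(z)+\tau v_f(z)\big].
$$

*Proof.* Write the right-hand side as $\mathbb E_z[M(z)]$, and fix $z,f,g$. Bound the supremum in $M(z)$ from below by choosing $f$ when $\sigma=+1$ and $g$ when $\sigma=-1$. This choice ignores $\tau$, so the term in $\tau$ averages to zero:
$$
M(z)\ge\tfrac12G(f)+\tfrac12G(g)+\tfrac12\big(u_f(z)-u_g(z)\big).
$$
By symmetry, we may exchange $f$ with $g$, and we may replace $u$ by $v$. The best of these four bounds, together with (4), gives
$$
M(z)\ge\big[\tfrac12G(f)+\ell_f(z)\big]+\big[\tfrac12G(g)-\ell_g(z)\big].
$$
Take the supremum over $g$, then the expectation over $z$, then the supremum over $f$:
$$
\mathbb E_z[M(z)]\ge\sup_f\big[\tfrac12G(f)+\mathbb E[\ell_f]\big]+\mathbb E_z\sup_g\big[\tfrac12G(g)-\ell_g(z)\big].
$$
The claim follows, because a sum of suprema is at least the supremum of the sum. $\square$

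**Theorem 2** (restated). *If $\min(\Phi_j,1)$ is $\lambda_j$-Lipschitz for $j=1,2$, then, with probability at least $1-\delta$, inequality (3) holds on all of $\mathcal F$ with $K_1=2a\lambda_1$ and $K_2=2cb\lambda_2$.*

*Proof.* Let $\phi_j=\min(\Phi_j,1)$. For $f=(\mathbf h,\mathbf r)\in\mathcal F$ and $z=(x,y)$, define
$$
\ell_f(z)=\max\Big(\phi_1\big(a[\mathbf r(x)-y\mathbf h(x)]\big),\ c\,\phi_2\big(-b\,\mathbf r(x)\big)\Big),
$$
$$
u_f(z)=K_1[\mathbf r(x)-y\mathbf h(x)],\qquad v_f(z)=K_2\,\mathbf r(x).
$$
The first entry of the maximum equals $1$ when $f$ predicts and errs, and the second equals $c$ when $f$ abstains. Hence $L\le\ell_f\le\min(L_{\rm MB},1)$. Condition (4) follows from the Lipschitz assumption, since $\max(p,q)-\max(p',q')\le\max(p-p',q-q')$.

Let $\Psi(S)=\sup_f\frac1m\sum_{i=1}^m\big(\mathbb E[\ell_f]-\ell_f(z_i)\big)$. One sample point changes $\Psi$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
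$$
R(\mathbf h,\mathbf r)-\mathbb E_{z\sim S}[L_{\rm MB}(\mathbf h,\mathbf r,z)]\le\Psi(S)\le\mathbb E[\Psi]+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

It remains to bound $\mathbb E[\Psi]$. For $i=1,\dots,m$ in turn, replace the summand $\mathbb E[\ell_f]-\ell_f(z_i)$ by $\sigma_iu_f(z_i)+\tau_iv_f(z_i)$. No replacement decreases the expected supremum: condition on the variables with index other than $i$, and apply Lemma 4 with $G$ equal to the sum of the other $m-1$ current summands. Therefore
$$
\begin{aligned}
\mathbb E[\Psi]&\le\mathbb E\sup_{(\mathbf h,\mathbf r)\in\mathcal F}\frac1m\sum_{i=1}^m\Big(-K_1\sigma_iy_i\mathbf h(x_i)+K_1\sigma_i\mathbf r(x_i)+K_2\tau_i\mathbf r(x_i)\Big)\\
&\le K_1\mathfrak R_m(\mathcal H)+K_1\mathfrak R_m(\mathcal R)+K_2\mathfrak R_m(\mathcal R).
\end{aligned}
$$
For the last step, the sum is linear in $(\mathbf h,\mathbf r)$, so its supremum over $\mathcal F$ equals its supremum over $\mathcal H\times\mathcal R$. We then maximize its three parts separately and use the fact that, given $S$, the variables $-\sigma_iy_i$ are independent uniform signs. $\square$

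No boundedness of $\mathcal H$ or $\mathcal R$ is needed. Each intermediate supremum, once averaged over the signs, is at least $-m$, as one sees by evaluating it at a fixed $f$. With the signs averaged first, all the expectations are thus well defined in $(-\infty,+\infty]$, and Tonelli's theorem justifies the conditioning.

## C Calibration

This appendix derives Theorem 1 from the equality case of (1).

**Theorem 1** (restated). *For $\Phi_1=\Phi_2=\exp$, $c\in(0,\frac12]$ and $\theta=cb/(2a)$, the pair (2) minimizes $\mathbb E[L_{\rm SB}]$. Its signs are those of $(h^*,r^*)$ for every distribution if and only if $b/a=2\sqrt{(1-c)/c}$.*

*Proof.* Since (2) is a measurable function of $\eta$, it suffices to minimize at each $x$. Write $\eta,h,r$ for the values at $x$. With $w=2a/b$, the conditional surrogate risk is $A+B+wC$, where
$$
A=\eta\,e^{a(r-h)},\qquad B=(1-\eta)\,e^{a(r+h)},\qquad C=\theta\,e^{-br}.
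$$
Let $0<\eta<1$. The product $ABC^w=\eta(1-\eta)\theta^w$ does not depend on $(h,r)$. So (1) gives a constant lower bound, attained exactly when $A=B$ and $AB=C^2$. These two equations are (2).

The value $h_L^*$ has the sign of $\eta-\frac12=h^*$. Since $t(1-t)$ is strictly increasing on $[0,\frac12]$,
$$
\operatorname{sign}(r^*)=\operatorname{sign}\big(c(1-c)-\eta(1-\eta)\big),\qquad\text{while}\qquad\operatorname{sign}(r_L^*)=\operatorname{sign}\big(\theta^2-\eta(1-\eta)\big).
$$
These signs agree for all $\eta$ if $\theta^2=c(1-c)$, and the choice $\eta=c$ shows that this condition is necessary. It is equivalent to $b/a=2\sqrt{(1-c)/c}$.

Finally, if $\eta=1$, the conditional risk tends to its infimum $0$ along $h=2r\to+\infty$. Any pair with conditional risk below $c$ has $h>r>0$, and so has the Bayes signs. The case $\eta=0$ follows by changing $h$ to $-h$. $\square$

For $c<\frac12$, necessity does not depend on the convention $\operatorname{sign}(0)=0$. If $\theta^2\ne c(1-c)$, then $\eta(1-\eta)$ lies strictly between these two numbers on an interval of values of $\eta$. On that interval, $r^*$ and $r_L^*$ have strictly opposite signs.
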